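# Committing to a Plan: The Price of Ignoring Realized Rewards under Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal risk-sensitive policies react to the rewards they have collected. Scalable planners such as *RiskZero* give up this ability and are optimal only among policies that never observe a realized reward. We determine how much this costs when rewards are nonnegative. Under deterministic dynamics, the worst-case ratio between the best adaptive $\alpha$-CVaR and that of the best fixed plan is

$$\log_2\frac{\ln(1/\alpha)}{\ln\ln\ln(1/\alpha)}+O(1)\qquad(\alpha\to0),$$

taken over all horizons, state spaces and reward distributions. For every continuous concave distortion with risk level $\alpha$, the ratio is $O(\log(1/\alpha))$. This is tight for the Wang and POW measures, which therefore benefit exponentially more from adaptivity than CVaR does. Under stochastic dynamics, the CVaR ratio is unbounded at every fixed $\alpha<1$. Both growth rates are restored, and remain tight, once $\alpha$ is multiplied by the normalized optimal value. The upper bounds come from one construction, which runs an adaptive policy on simulated rewards that grow more pessimistic as they accumulate.

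## 1. Introduction

A cautious agent has good reason to keep track of its luck. An early windfall may be worth protecting, and an early setback may leave a gamble as the only way to avoid disaster. An agent that commits to a plan can do neither. It is simpler to build, and we would like to know what that simplicity costs.

In risk-neutral reinforcement learning (RL), it costs nothing, because past rewards do not affect which action is best. Static risk measures such as conditional value-at-risk (CVaR) are different. Their optimal policies depend on the realized return (Bäuerle & Ott, 2011), which adds a continuous variable to the state and makes learning harder.

*Trajectory Q-Learning* (Zhou et al., 2023) and *RiskZero* (Yassin & Wen, 2026) avoid this variable. They use *history-stationary* policies, which see past states and actions but no realized rewards. Under deterministic dynamics, such a policy commits to a plan, and Yassin & Wen (2026) show that their tabular updates converge to the best one. They also note that the best plan can be suboptimal, and they leave stochastic dynamics open. The value of their guarantee thus depends on how far the best plan can fall below the best policy. To our knowledge, no bound on this ratio was known that is independent of the horizon and the reward distributions.

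We give tight bounds. We first ❶ determine the worst-case ratio for CVaR up to an additive constant, at every risk level. We then ❷ prove a logarithmic bound for all continuous concave distortions and ❸ match it for Wang and POW, which settles all three families of risk measures used by *RiskZero*. For stochastic dynamics, we show that ❹ the risk level alone does not bound the ratio, and ❺ obtain tight bounds in terms of an effective risk level. Our main tool is ❻ *pessimistic rehearsal*, which converts any adaptive policy into a history-stationary one while controlling the lower tail of its return.

## 2. Preliminaries

**Agent Interaction Model.** We consider a Markov decision process (MDP) with finitely many states and actions, initial state $x_0$ and horizon $T$. At step $t$, the agent takes action $a_t$, moves to $x_{t+1}\sim P(\cdot\mid x_t,a_t)$ and receives a reward drawn afresh from a law $\mu_t$ determined by $(t,x_t,a_t,x_{t+1})$. Rewards are bounded and nonnegative, and any discounting is absorbed into $\mu_t$. The return of policy $\pi$ is $Z^\pi$. For a trajectory $\tau=x_0a_0\dots x_T$, we write $Z_\tau$ for a sum of independent rewards with the laws met along $\tau$.

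**Quantifying Risk.** A *distortion* is a continuous, concave, nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Put $\bar g=1-g$. For a bounded $Z\ge0$ with distribution function $F_Z$ and quantile function $F_Z^{-1}(\omega)=\inf\{z:F_Z(z)\ge\omega\}$, the associated risk measure is

$$\psi[Z]=\int_0^1F_Z^{-1}(\omega)\,dg(\omega)=\int_0^\infty\bar g(F_Z(z))\,dz.\tag{1}$$

Larger values are better. We write $C_\alpha$ for $\alpha$-CVaR, given by $g(u)=\min\{u/\alpha,1\}$. It is nondecreasing in $\alpha$ and satisfies

$$C_\alpha[Z]=\max_b\Big\{b-\tfrac1\alpha\,\mathbb E(b-Z)^+\Big\},\tag{2}$$

with the maximum attained at $b=F_Z^{-1}(\alpha)$ (Rockafellar & Uryasev, 2000). The POW measure has $\bar g(u)=(1-u)^k$ with $k\ge1$. The Wang measure has $g(u)=\Phi(\Phi^{-1}(u)+\theta)$ with $\theta\ge0$, where $\Phi$ is the standard Gaussian distribution function.

The *risk level* of $\psi$ is the number $\alpha_\psi\in(0,\frac12]$ with $g(\alpha_\psi)=\frac12$. It equals $\alpha/2$ for CVaR, $1-2^{-1/k}$ for POW and $\Phi(-\theta)$ for Wang.

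**Problem Formulation.** Adaptive policies, $\Pi_A$, may use all past states, actions and rewards. History-stationary policies, $\Pi_H$, may use only past states and actions. Both may randomize. We compare

$$V_A=\sup_{\pi\in\Pi_A}\psi[Z^\pi]\qquad\text{and}\qquad V_H=\max_{\pi\in\Pi_H}\psi[Z^\pi].$$

Any randomized procedure that ignores rewards is a mixture of deterministic policies in $\Pi_H$. Since $\bar g$ is convex, (1) shows that mixing does not help. Under deterministic dynamics, we call a feasible trajectory a *plan*, and $V_H=\max_\tau\psi[Z_\tau]$ over plans. The **adaptivity gap** $\Gamma(\psi)\ge1$ is the least constant such that $V_A\le\Gamma(\psi)V_H$ in every MDP with deterministic dynamics.

**Signed Rewards.** A ratio needs a baseline, since shifting returns by a constant can make $V_H=0<V_A$. For signed rewards, let $f_t(x)$ be the smallest return possible from state $x$ at time $t$ under any actions, with $f_T=0$. Adding $f_{t+1}(x_{t+1})-f_t(x_t)$ to the reward at step $t$ makes it nonnegative and lowers every return by $f_0(x_0)$. Our results therefore apply to all bounded rewards when values are measured from this floor.

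## 3. The Price of Commitment

We begin with CVaR under deterministic dynamics. Define

$$K=\max\{8,\ln(1/\alpha)\},\qquad\Lambda(\alpha)=\log_2\frac{K}{\ln\log_2K}.\tag{3}$$

> **Theorem 3.1** (CVaR). *For every $\alpha\in(0,1]$,*
> $$\Lambda(\alpha)-2\;\le\;\Gamma(C_\alpha)\;\le\;\Lambda(\alpha)+11.$$

The upper bound is proved in App. B and the lower bound in Sec. 5. No constant factor works at all risk levels, but the growth is very slow: squaring $\alpha$ raises $\Lambda(\alpha)$ by at most one. Any method that finds an optimal plan, as *RiskZero* does in the tabular limit, inherits this guarantee against all adaptive policies.

**General Distortions.** A distortion averages CVaRs over many levels, and the best plan may differ from level to level. We show that a weighted collection of plans, of logarithmic total weight, covers all levels at once.

> **Theorem 3.2** (Every distortion). *There is a universal constant $A$ with the following property. Under deterministic dynamics, for every $\pi\in\Pi_A$ and $\alpha\in(0,\frac12]$, there are weights $W(\tau)\ge0$ on plans with $\sum_\tau W(\tau)\le A\log_2(1/\alpha)$ and*
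> $$C_\beta[Z^\pi]\le\sum_\tau W(\tau)\,C_\beta[Z_\tau]\qquad\text{for all }\beta\in(\alpha,1].$$
> *Consequently, $\Gamma(\psi)\le2A\log_2(1/\alpha_\psi)$ for every distortion.*

See App. C for a proof. The single logarithm is necessary whenever $\bar g$ falls steeply over a wide range of probabilities.

> **Proposition 3.1.** *Let $u_0\in(0,1)$ and let $\bar g$ be positive and continuously differentiable on $[u_0,1)$. Suppose that $\eta(u)=-u\bar g'(u)/\bar g(u)$ is nondecreasing there and that $\eta(u_0)\ge1$. Then $\Gamma(\psi)\ge\frac1{24}\lfloor\frac14\log_2(1/u_0)\rfloor$, already for horizon two.*

> **Corollary 3.1.** *The adaptivity gap is $\Theta(\log(1+k))$ for POW and $\Theta(1+\theta^2)$ for Wang. In both cases it is $\Theta(\log(1/\alpha_\psi))$.*

Both are proved in Sec. 5.

**Stochastic Dynamics.** With random transitions, a history-stationary policy can react to the states it reaches but still cannot react to rewards. An unavoidable accident can now fill almost all of the $\alpha$-tail, so that the agent's decisions matter only at a much smaller level. The right measure of this effect is the optimal value relative to the range of returns.

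> **Theorem 3.3** (Stochastic dynamics). *Consider any MDP with returns in $[0,B]$ and $V_A>0$.*
>
> *(a) For $\psi=C_\alpha$ and $\bar\alpha=\alpha V_A/B$,*
> $$V_A\le\big(3+\log_2\ln(e/\bar\alpha)\big)V_H.$$
> *(b) For any distortion and $\bar\alpha=\alpha_\psi V_A/B$, we have $V_A\le A'\log_2(1/\bar\alpha)\,V_H$ for a universal constant $A'$.*
>
> *(c) For each fixed $\alpha\in(0,1)$, there are MDPs for which the ratio $V_A/V_H$ under $C_\alpha$ tends to infinity and is at least $(1-o(1))\log_2\ln(e/\bar\alpha)$. The order in (b) is attained by Wang measures as $\theta\to\infty$.*

Parts (a) and (b) are proved in App. D and part (c) in Sec. 5. The factor in (a) is below $7$ whenever $\bar\alpha\ge10^{-6}$.

The expected-risk surrogate $\mathbb E_\tau\psi[Z_\tau]$ of Yassin & Wen (2026) cannot give such a guarantee. When the trajectory determines the rewards, it is simply the expected return. Our proof of (a) and (b) instead uses policies that minimize $\mathbb E_\tau\mathbb E(c-Z_\tau)^+$ for a suitable scalar $c$. This objective is still an average of scores computed from trajectory return distributions.

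## 4. Pessimistic Rehearsal

A standard way to remove adaptivity is to feed the adaptive policy independent copies of the rewards (Gupta et al., 2016; Bradac et al., 2019). This does not preserve lower tails. Suppose a fair coin pays $0$ or $1$, and a policy collects one extra unit exactly when the coin fails. Its return is always $1$. Run on a copy of the coin, it earns nothing with probability $1/4$. We therefore bias the copies toward bad outcomes.

**The Rehearsal.** Fix $\pi\in\Pi_A$. We run $\pi$ on the true states but show it simulated rewards $Y_0,\dots,Y_{T-1}$. A *schedule* specifies a *price* $\lambda_t>0$ and a *cap* $c_t>0$ for $t=0,\dots,T$, as functions of $Y_0,\dots,Y_{t-1}$. Prices must be nondecreasing in $t$ and caps nonincreasing. Once $x_{t+1}$ is known, we draw

$$Y_t\sim\frac{e^{-\lambda_tr}\,\mathbf 1\{r\le c_t\}\,\mu_t(dr)}{m_t},\qquad m_t=\int_{[0,c_t]}e^{-\lambda_tr}\mu_t(dr),$$

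setting $Y_t=0$ if $m_t=0$. This procedure never reads a true reward. Let $Q$ be its law, and define

$$Y=\sum_{t<T}Y_t,\qquad S=\sum_{t<T}\lambda_tY_t,\qquad D=e^{S}\prod_{t<T}m_t,\qquad L_\tau(\lambda,c)=\mathbb E\big[e^{-\lambda Z_\tau};\,Z_\tau\le c\big].$$

Here $L_\tau$ is a deterministic function of $\tau$, $\lambda$ and $c$.

> **Proposition 4.1.** *For every schedule and every measurable $G\ge0$,*
> $$\mathbb E_Q[D\,G(\tau,Y)]\le\mathbb E_\pi[G(\tau,Z^\pi)].\tag{4}$$
> *Moreover, on every run,*
> $$D\ge e^{S}L_\tau(\lambda_T,c_T).\tag{5}$$

A proof is given in App. A.

**Choosing Prices.** Suppose every plan has $C_\alpha[Z_\tau]\le1$. With caps slightly above $1$, this gives $L_\tau\ge\alpha e^{-\lambda_T}$. If we update the price by $\lambda_{t+1}=\lambda_t(1+Y_t)$, then $S=\lambda_T-\lambda_0$ and the final price cancels in (5). The weight $D$ therefore stays of order at least $\alpha$, whichever plan the policy follows.

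Meanwhile, each unit of simulated reward roughly doubles the price or does more. After about $\log_2\ln(1/\alpha)$ units, the price exceeds $\ln(1/\alpha)$ and further simulated reward becomes unlikely. By (4), the adaptive policy itself must then earn this little with probability of order $\alpha$. App. B makes this argument exact.

## 5. Hard Instances

**Coins and Tickets (lower bound in Theorem 3.1).** If $\alpha>e^{-8}$, then $\Lambda(\alpha)<3$ and there is nothing to prove. Otherwise set

$$n=\lfloor\Lambda(\alpha)\rfloor\ge2,\qquad\rho=n^{-2},\qquad p_i=\rho^{2^{i-1}},\qquad q_i=\alpha\rho/p_i\qquad(1\le i\le n).$$

Since $n\le\log_2K$, (3) gives $2^n\ln n\le K$. Hence $p_i\ge p_n\ge\alpha$ and $q_i\le1$. Coin $i$ pays $0$ with probability $p_i$ and $1$ otherwise. Ticket $i$ pays $0$ with probability $q_i$ and $n$ otherwise. The agent collects coins in order. After any coin $i$, and at the latest after coin $n$, it ends the episode by taking ticket $i$.

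Consider the plan that takes ticket $i$. The ticket and the first $i-1$ coins all fail with probability $q_i\prod_{j<i}p_j=q_ip_i/\rho=\alpha$. The return is then at most $1$, so $V_H\le1$.

Now let an adaptive policy stop at the first failed coin. It earns less than $n$ only if some coin and its own ticket both fail. This has probability at most $\sum_ip_iq_i=\alpha/n$. Taking $b=n$ in (2) gives $V_A\ge n-1\ge\Lambda(\alpha)-2$. $\square$

**One Signal, Many Scales (Proposition 3.1).** Let $m=\lfloor\frac14\log_2(1/u_0)\rfloor$ and assume $m\ge1$. The function $H(u)=\log_2u+m/\eta(u)$ is continuous, with $H(u_0)\le-3m$ and $H(u)\ge\log_2u$. By the intermediate value theorem, there are $u_0=\beta_1<\dots<\beta_m<1$ with $H(\beta_{i+1})=H(\beta_i)+3$. Then $H(\beta_m)\le-3$, so $\beta_m\le\frac18$. Writing $\eta_i=\eta(\beta_i)$, we have

$$\log_2\frac{\beta_{i+1}}{\beta_i}=3+m\Big(\frac1{\eta_i}-\frac1{\eta_{i+1}}\Big)\ge3.\tag{6}$$

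For $1\le t<1/\beta_i$, convexity of $\bar g$ and monotonicity of $\eta$ give, respectively,

$$1-\eta_i(t-1)\;\le\;\frac{\bar g(t\beta_i)}{\bar g(\beta_i)}\;\le\;t^{-\eta_i}.\tag{7}$$

Set $z_0=0$ and $z_i=1/\bar g(\beta_i)$. By (6) and (7), $z_{i+1}\ge8z_i$.

The agent first receives a reward $X$. It then chooses $j\in\{1,\dots,m\}$ and receives an independent reward $U_j$. All rewards take values in $\{z_0,\dots,z_m\}$, and for $1\le i\le m$,

$$\mathbb P(X<z_i)=p_i:=4^{i-m},\qquad\mathbb P(U_j<z_i)=F_{ji}:=\frac{\beta_i\,2^{|i-j|/\eta_i}}{p_i}.$$

These are valid distributions, because $F_{jm}\le2^{H(\beta_m)}<1$ and, by (6),

$$\log_2\frac{F_{j,i+1}}{F_{ji}}\ge1-\frac1{\eta_{i+1}}+(m-|i-j|)\Big(\frac1{\eta_i}-\frac1{\eta_{i+1}}\Big)\ge0.$$

For a fixed choice $j$, (1) and (7) give

$$\psi[X+U_j]\le2\psi[\max\{X,U_j\}]=2\sum_i(z_i-z_{i-1})\,\bar g(p_iF_{ji})\le2\sum_i2^{-|i-j|}\le6.$$

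The adaptive policy chooses $j$ when $X=z_{j-1}$, an event of probability $w_j\le p_j$. We have $\sum_{j\le i}w_j=p_i$ and $2^{d/\eta_i}-1\le(2^d-1)/\eta_i$. Hence both of its rewards lie below $z_i$ with probability

$$\sum_{j\le i}w_jF_{ji}\le\beta_i\Big(1+\frac1{\eta_i}\sum_{d\ge1}4^{-d}(2^d-1)\Big)=\beta_i\Big(1+\frac2{3\eta_i}\Big).$$

By (1) and (7), $V_A\ge\frac13\sum_i(z_i-z_{i-1})\bar g(\beta_i)\ge m/4$. Thus $V_A\ge\frac m{24}V_H$. $\square$

**Wang and POW (Corollary 3.1).** For POW, $\eta(u)=ku/(1-u)$, so we may take $u_0=1/(k+1)$. For Wang, let $R(t)=\Phi(-t)/\Phi'(t)$ be the Mills ratio, which is decreasing. Then $\eta(\Phi(x))=R(-x)/R(x+\theta)$ is increasing and equals $1$ at $x=-\theta/2$, so we may take $u_0=\Phi(-\theta/2)$. In each case, $\log(1/u_0)$ and $\log(1/\alpha_\psi)$ have the stated order. Proposition 3.1, Theorem 3.2 and $\Gamma\ge1$ complete the proof. $\square$

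**An Unavoidable Accident (Theorem 3.3(c)).** Fix $\alpha<1$ and take $0<\gamma<\min\{\alpha,e^{-8}\}$. With probability $s=(\alpha-\gamma)/(1-\gamma)$, the first transition ends the episode with return $0$. Otherwise the agent plays the coins-and-tickets instance for level $\gamma$.

Since $s+(1-s)\gamma=\alpha$, the $\alpha$-CVaR of any policy is $(1-s)\gamma/\alpha$ times its $\gamma$-CVaR in that instance. Hence $V_A/V_H\ge\Lambda(\gamma)-2$. With $B=2n$, we also have $\bar\alpha\ge(1-\alpha)\gamma/4$. Letting $\gamma\to0$ proves the first claim.

For the second claim, use the two-step instance for the Wang measure. Its returns are at most $B=2z_m\le2/\bar g(\frac12)=2/\alpha_\psi$, and $V_A\ge\frac14$. So $\bar\alpha\ge\alpha_\psi^2/8$, while $V_A/V_H=\Omega(\log(1/\alpha_\psi))$. $\square$

**Independent Sets.** Both deterministic constructions are instances of the stochastic maximum independent set problem studied by Yassin & Wen (2026). For the first, make the tickets a clique and join ticket $i$ to every coin $j>i$. For the second, make the $U_j$ a clique and leave $X$ isolated. Theorem 3.1 and Corollary 3.1 thus also hold within that problem class.

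## 6. Related Work

***State augmentation*** optimizes static risk over adaptive policies (Bäuerle & Ott, 2011; Moghimi & Ku, 2025). Simpler policy classes are used by Lim & Malik (2022), Zhou et al. (2023) and Yassin & Wen (2026). Small examples show that ignoring realized rewards can be strictly suboptimal (Stanko & Macek, 2019; Wang et al., 2026). We determine how large the loss can be.

***Adaptivity gaps*** were introduced for stochastic knapsack by Dean et al. (2008); see Barak & Talgam-Cohen (2026) for recent progress. Closest to our setting, Bradac et al. (2019), building on Gupta et al. (2016), prove a tight gap of $2$ for the expectation of a monotone submodular function under prefix-closed constraints. This covers $\mathbb E\min\{Z,b\}$. It gives no such bound for CVaR, because (2) subtracts $(1-\alpha)b$ from that expectation before dividing by $\alpha$. Iterated logarithms also appear in stochastic orienteering (Bansal & Nagarajan, 2015), where the parameter is a travel budget and the objective is an expectation.

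***Changes of measure and online prices*** are the ingredients of our construction. Without tilting or caps, the rehearsal is the random-walk strategy of Gupta et al. (2016), a form of tangent-sequence decoupling (Hitczenko, 1994). Chow et al. (2015) interpret CVaR through an adversary with a likelihood budget. Prices that grow exponentially with consumption come from online routing (Awerbuch et al., 1993). The constant-price case, used for Theorem 3.3(b), also follows from the optimality of Markov policies for exponential utility (Howard & Matheson, 1972).

## 7. Conclusion

We determined what a risk-sensitive planner loses by ignoring realized rewards. Under deterministic dynamics, the loss factor is doubly logarithmic in the inverse risk level for CVaR, and we identified it up to an additive constant. It is logarithmic for Wang and POW, and no distortion is worse in order. The same rates hold under stochastic dynamics at an effective risk level.

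**Limitations and Future Work.** Our results compare policy classes and do not bound the cost of finding the best plan. The constant in Theorem 3.2 is large, and we do not identify the gap of every individual distortion. For signed rewards, the guarantees weaken when the floor lies far below typical returns. We also require rewards to be independent given the trajectory. If they reveal a hidden feature of the environment, observing them has additional value that our bounds do not cover.

## Impact Statement

This work is theoretical. It may help practitioners decide when a risk-sensitive agent needs to track its realized return.

## References

Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. *FOCS*, 1993.

Bansal, N. and Nagarajan, V. On the adaptivity gap of stochastic orienteering. *Mathematical Programming*, 2015.

Barak, Z. and Talgam-Cohen, I. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

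Bäuerle, N. and Ott, J. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.

Bradac, D., Singla, S., and Zuzic, G. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.

Chow, Y., Tamar, A., Mannor, S., and Pavone, M. Risk-sensitive and robust decision-making: A CVaR optimization approach. *NeurIPS*, 2015.

Dean, B., Goemans, M., and Vondrák, J. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 2008.

Gupta, A., Nagarajan, V., and Singla, S. Algorithms and adaptivity gaps for stochastic probing. *SODA*, 2016.

Hitczenko, P. On a domination of sums of random variables by sums of conditionally independent ones. *Annals of Probability*, 1994.

Howard, R. and Matheson, J. Risk-sensitive Markov decision processes. *Management Science*, 1972.

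Kusuoka, S. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.

Lim, S. H. and Malik, I. Distributional reinforcement learning for risk-sensitive policies. *NeurIPS*, 2022.

Moghimi, M. and Ku, H. Beyond CVaR: Leveraging static spectral risk measures for enhanced decision-making in distributional reinforcement learning. *ICML*, 2025.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

Stanko, S. and Macek, K. Risk-averse distributional reinforcement learning: A CVaR optimization approach. *IJCCI*, 2019.

Wang, H., Lyu, B., Dai, Z., Gao, S., Zhang, D., and Qiu, S. Provably efficient risk-sensitive offline reinforcement learning via optimized certainty equivalents. arXiv:2610.21870, 2026.

Yassin, Y. and Wen, J. RiskZero: Plan more to risk less with a learned model. *ICML*, 2026.

Zhou, R., Liu, M., Ren, K., Luo, X., Zhang, W., and Li, D. Is risk-sensitive reinforcement learning properly resolved? arXiv preprint, 2023.

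## Outline of Appendix

App. A proves Proposition 4.1 and two elementary lemmas. Apps. B, C and D prove the upper bounds in Theorems 3.1, 3.2 and 3.3. Throughout, we fix $\pi\in\Pi_A$ and write $Z=Z^\pi$.

## A. Supporting Lemmas

*Proof of Proposition 4.1.* Multiplying the conditional law of $Y_t$ by $m_te^{\lambda_tr}$ gives $\mathbf 1\{r\le c_t\}\mu_t(dr)$, also when $m_t=0$. The action and transition kernels are the same under $Q$ and under $\pi$. Hence $D\,dQ$ is the law of a true run of $\pi$, restricted to the event that every reward respects its cap. Dropping the restriction gives (4).

Since $\lambda_t\le\lambda_T$ and $c_t\ge c_T$, we have $m_t\ge\int_{[0,c_T]}e^{-\lambda_Tr}\mu_t(dr)$. The product of these integrals is the expectation of $e^{-\lambda Z_\tau}$ on the event that every summand of $Z_\tau$ is at most $c$, evaluated at $(\lambda,c)=(\lambda_T,c_T)$. Rewards are nonnegative, so that event contains $\{Z_\tau\le c\}$. This gives (5). $\square$

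**Lemma A.1.** *For all $\lambda,c>0$,*

$$L_\tau(\lambda,c)\ge\lambda e^{1-\lambda c}\,\mathbb E(c-Z_\tau)^+.\tag{8}$$

*If $C_\beta[Z_\tau]\le s$ and $c\ge s+1/\lambda$, then*

$$L_\tau(\lambda,c)\ge\beta e^{-\lambda s}.\tag{9}$$

*Proof.* For (8), apply $e^{v-1}\ge v$ with $v=\lambda(c-Z_\tau)$ on $\{Z_\tau\le c\}$. For (9), monotonicity in $c$ lets us take $c=s+1/\lambda$. Then (2) gives $\mathbb E(c-Z_\tau)^+\ge\beta/\lambda$, and (8) applies. $\square$

The next lemma bounds a Laplace transform through the distribution of $Z$ on dyadic scales. Given $\alpha\in(0,\frac12]$, put

$$u_j=\max\{\alpha,\mathbb P(Z<2^j)\},\qquad j\in\mathbb Z.\tag{10}$$

For a nonnegative summable sequence $(d_j)_{j\in\mathbb Z}$, put $\bar d_j=\sum_{i\ge0}2^{-i}d_{j+i}$. Then $\sum_j\bar d_j=2\sum_jd_j$.

**Lemma A.2.** *Fix $j$ and $r\ge0$. Suppose that $u_{j+i+1}-u_{j+i}\le r\exp(d_j+\dots+d_{j+i})$ for all $i\ge0$. If $0<c\le2^j/(2+\bar d_j)$, then $\mathbb Ee^{-Z/c}\le u_j+r/2$.*

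*Proof.* We have $F_Z^{-1}(\omega)\ge2^{j+i}$ for $\omega>u_{j+i}$, and $d_j+\dots+d_{j+i}\le2^i\bar d_j$. Therefore

$$\mathbb Ee^{-Z/c}\le u_j+\sum_{i\ge0}(u_{j+i+1}-u_{j+i})\,e^{-2^i(2+\bar d_j)}\le u_j+r\sum_{i\ge0}e^{-2^{i+1}}\le u_j+\frac r2.\qquad\square$$

## B. Proof of Theorem 3.1

**Proof Sketch.** We divide the price into a constant part and a growing part. The growing part cancels against $L_\tau$ as in Sec. 4 and is frozen once it reaches $K$. The constant part lets us compare the resulting exponential with the shortfall $(b-Z)^+$ in (2).

It suffices to show that $C_\alpha[Z]\le\Lambda(\alpha)+11$ whenever $C_\alpha[Z_\tau]\le1$ for all plans. Indeed, we may divide all rewards by any number larger than $V_H$ and let that number decrease to $V_H$.

**Lemma B.1.** *Suppose $C_\alpha[Z_\tau]\le1$ for all plans. For $\kappa\in(0,K]$, define*

$$y_1=\log_2\frac{3K}\kappa+\frac2\kappa,\qquad G(y)=\exp\big(-\kappa y-K(y-y_1)^+\big).$$

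*Then $\mathbb E\,G(Z)\ge\alpha e^{-2\kappa}$.*

*Proof.* Let $\nu_0=\kappa$, and call step $t$ *active* if $\nu_t<K$. Set $\nu_{t+1}=\nu_t(1+Y_t)$ at active steps and $\nu_{t+1}=\nu_t$ otherwise. Use the schedule

$$\lambda_t=\kappa+\nu_t,\qquad c_t=1+1/\nu_t.$$

At an active step, $\nu_{t+1}\le2\nu_t+1$, so $\nu_T\le3K$.

If $Y_t\le1$, then $Y_t\le\log_2(1+Y_t)$. If $Y_t>1$, the cap gives $Y_t\le\log_2(1+Y_t)+1/\nu_t$. Each active step of the second kind at least doubles $\nu_t$, so the extra terms sum to at most $2/\kappa$. The simulated reward over active steps is thus at most $\log_2(\nu_T/\kappa)+2/\kappa\le y_1$. The inactive steps therefore carry at least $(Y-y_1)^+$.

Over active steps, $\sum\nu_tY_t$ telescopes to $\nu_T-\kappa$. Hence

$$S\ge\kappa Y+\nu_T-\kappa+K(Y-y_1)^+.$$

By (5) and (9) with $s=1$, we get $D\ge\alpha e^{S-\kappa-\nu_T}\ge\alpha e^{-2\kappa}/G(Y)$. Now apply (4). $\square$

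*Proof of the upper bound.* Write $\ell=\log_2K\ge3$, $\Lambda=\ell-\log_2\ln\ell$ and $M=\Lambda+10$. Since $\Lambda\ge\max\{2,\ell/2\}$, we have $M\ge12$ and $\ln(1+M)\ge\frac12\ln\ell$. By (2), we must show that

$$b-\tfrac1\alpha\mathbb E(b-Z)^+\le M+1\tag{11}$$

for every $b$. This is clear for $b\le M+1$. Otherwise put

$$\Delta=b-M>1,\qquad r=b/M>1,\qquad\kappa=\tfrac12\ln(b/\Delta).$$

From $2\kappa=-\ln(1-1/r)=\ln(1+M/\Delta)$ and concavity of the logarithm,

$$\kappa\ge\frac1{2r},\qquad\kappa\ge\frac{\ln(1+M)}{2\Delta}\ge\frac{\ln\ell}{4\Delta},\qquad\kappa\le\tfrac12\ln(1+M)\le K.$$

We use Lemma B.1 with this $\kappa$. Since $\log_2\Delta\le\Delta/2+0.1$,

$$y_1\le\Lambda+\log_212+\log_2\Delta+4r\le M-6+\frac\Delta2+4r\le b-2r.$$

The last step holds because $6r=6+6\Delta/M\le6+\Delta/2$.

Let $y_2=b-r=r(M-1)$. Then $be^{-\kappa y_2}\le be^{-(M-1)/2}\le b/M=b-y_2$. By convexity of $e^{-\kappa y}$, it follows that $bG(y)\le b-y$ on $[0,y_2]$. For $y\ge y_2$, we have $y-y_1\ge r$, so $bG(y)\le re^{-Kr}\le e^{-K}\le\alpha$. Thus $bG(y)\le(b-y)^++\alpha$ for all $y\ge0$. Lemma B.1 now gives

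$$\mathbb E(b-Z)^+\ge b\alpha e^{-2\kappa}-\alpha=\alpha(\Delta-1),$$

which is (11). $\square$

## C. Proof of Theorem 3.2

**Proof Sketch.** We bound $C_\beta[Z]$ using two kinds of plans: the best plan at a slightly smaller level, and the plans that $\pi$ follows in its worst outcomes. The same plans serve a whole dyadic range of levels. The loss in each range depends on how quickly $F_Z$ grows nearby, and these losses have a logarithmic sum.

**Lemma C.1.** *Assume deterministic dynamics. Let $\beta\in(0,1]$ and $b=F_Z^{-1}(\beta)>0$. Suppose $y\ge20$ and $c=b/y$ satisfy $\mathbb Ee^{-Z/c}\le2\beta$. Let $v_\tau=C_\beta[Z_\tau]$, and suppose $C_{\beta/4}[Z_\tau]\le s$ for all plans. Then*

$$C_\beta[Z]\le6y\Big(s+\frac1\beta\,\mathbb E_\pi[v_\tau;\,Z<b]\Big).$$

*Proof.* If $s\ge c/4$, then $C_\beta[Z]\le b\le4ys$. We may therefore assume $0<s<c/4$, obtaining $s=0$ as a limit. Use the constant cap $c$. Use the price $1/c$ while the simulated total is below $4c$, and $1/s$ afterwards.

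If $Y<4c$, then (5) and (8) give $D\ge e^{Y/c}\,\mathbb E(1-Z_\tau/c)^+$. Applying (2) at levels $\beta$ and $\beta/4$ yields

$$D\ge\beta e^{Y/c}\max\{1-v_\tau/c,\ 1/6\}.\tag{12}$$

If $Y\ge4c$, the simulated total at the price change lies in $[4c,5c]$, so $S\ge4+(Y-5c)^+/s$. Then (5) and (9) at level $\beta/4$ yield

$$D\ge\tfrac{e^3}4\beta\,e^{(Y-5c)^+/s}\ge5\beta\,e^{(Y-5c)^+/s}.\tag{13}$$

In the first case, $e^{Y/c}(1-Y/b)\ge(1+Y/c)(1-Y/b)\ge1$, since $Y\le b-c$. So in both cases, $D(1-Y/b)\ge\beta(1-v_\tau/c)$ on $\{Y\le b/2\}$. By (2) and (4),

$$C_\beta[Z]=b\Big(1-\tfrac1\beta\mathbb E(1-Z/b)^+\Big)\le b\,Q(Y>b/2)+y\,\mathbb E_Q[v_\tau;\,Y\le b/2].$$

Since $D\ge\beta/6$ on every run, (4) bounds the second term by $\frac{6y}\beta\mathbb E_\pi[v_\tau;Z<b]$.

For the first term, $Y>b/2\ge10c$ and (13) imply $D\ge5\beta e^{Y/(2s)}$. Using (4) and $4s<c$,

$$b\,Q(Y>b/2)\le\frac b{5\beta}\,\mathbb E\big[e^{-Z/(2s)};Z>b/2\big]\le\frac{b\,e^{-b/(8s)}}{5\beta}\,\mathbb Ee^{-Z/c}\le\frac25\cdot\frac{8s}e\le2s.\qquad\square$$

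*Proof of Theorem 3.2.* Take $u_j$ from (10) and set $d_j=\ln(u_{j+1}/u_j)$. Then $\sum_j\bar d_j\le2\ln(1/\alpha)$. Let $N=\lceil\log_2(1/\alpha)\rceil$, and define $k(j)\in\{0,\dots,N\}$ by $2^{-k(j)}\le u_j<2^{1-k(j)}$.

For $0\le k\le N$, let $\tau_k$ be a plan maximizing $C_{2^{-k}}[Z_\tau]$. Let $E_k=\{F_Z(Z)<2^{2-k}\}$, an event of probability at most $2^{2-k}$. Define

$$W_k(\tau')=\mathbf 1\{\tau'=\tau_k\}+2^k\,\mathbb P_\pi(\tau=\tau',E_k),\qquad W=24\sum_{k=0}^N\Big(20+2\sum_{j:\,k(j)=k}\bar d_j\Big)W_k.$$

Each $W_k$ has total weight at most $5$. So $W$ has total weight at most $120\big(20(N+1)+4\ln(1/\alpha)\big)\le A\log_2(1/\alpha)$ for a universal $A$.

Fix $\beta\in(\alpha,1]$. If $\beta\le\mathbb P(Z=0)$, then $C_\beta[Z]=0$. Otherwise $u_j<\beta\le u_{j+1}$ for some $j$, and all quantiles at levels in $(u_j,u_{j+1}]$ lie in $[2^j,2^{j+1}]$. Put $\beta'=\min\{\beta,2u_j\}$. If $\beta'<\beta$, then $C_\beta[Z]\le2^{j+1}$ and $C_{\beta'}[Z]\ge2^{j-1}$. In all cases,

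$$C_\beta[Z]\le4\,C_{\beta'}[Z].$$

Let $b=F_Z^{-1}(\beta')$, $y=20+2\bar d_j$ and $c=b/y$. Lemma A.2 with $r=u_j$ gives $\mathbb Ee^{-Z/c}\le2\beta'$, so Lemma C.1 applies at level $\beta'$.

With $k=k(j)$, we have $\beta'/4<2^{-k}<\beta'\le\beta$. We may therefore take $s=C_\beta[Z_{\tau_k}]$. Also $\{Z<b\}\subseteq E_k$, $1/\beta'\le2^k$ and $C_{\beta'}[Z_\tau]\le C_\beta[Z_\tau]$. Hence

$$C_\beta[Z]\le24(20+2\bar d_j)\sum_\tau W_k(\tau)\,C_\beta[Z_\tau]\le\sum_\tau W(\tau)\,C_\beta[Z_\tau].$$

It remains to bound $\Gamma(\psi)$. Every distortion has the form $g(u)=\int\min\{u/\beta,1\}\,\xi(d\beta)$ for a probability measure $\xi$ on $(0,1]$, and then $\psi=\int C_\beta\,\xi(d\beta)$ (Kusuoka, 2001). Take $\alpha=\alpha_\psi$, so that $\xi((0,\alpha])\le g(\alpha)=\frac12$. As $C_\beta$ is nondecreasing in $\beta$,

$$\psi[Z]\le2\int_{(\alpha,1]}C_\beta[Z]\,\xi(d\beta)\le2\sum_\tau W(\tau)\,\psi[Z_\tau]\le2A\log_2(1/\alpha_\psi)\,V_H.\qquad\square$$

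## D. Proof of Theorem 3.3

**Proof Sketch.** Under stochastic dynamics, the agent cannot select a trajectory, so we have no bound on each $C_\alpha[Z_\tau]$. We instead keep the shortfall of each trajectory in (8) and average it over the rehearsal.

**Lemma D.1.** *Suppose a schedule satisfies $D\ge w(Y)\,\mathbb E(1-Z_\tau/c)^+$ on every run, for some $c>0$ and some positive measurable function $w$. Then a deterministic policy in $\Pi_H$ has return $Z'$ with*

$$\mathbb E(1-Z'/c)^+\le\mathbb E[1/w(Z)].$$

*Proof.* By (4) with $G=1/w$, the $Q$-average of $\mathbb E(1-Z_\tau/c)^+$ is at most $\mathbb E[1/w(Z)]$. The rehearsal never reads a true reward, so its true return given $\tau$ has the law of $Z_\tau$. It is a mixture of deterministic policies in $\Pi_H$, and one of them does at least as well as the average. $\square$

For each part, it suffices to prove the bound with $V=\psi[Z]>0$ in place of $V_A$, including in $\bar\alpha$. We then let $V\to V_A$.

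*Proof of (a).* Let $n=1+\log_2\ln(eB/(\alpha V))\ge1$. Rescale rewards so that $b=F_Z^{-1}(\alpha)$ equals $n+1$, which leaves $B/V$ unchanged. Use the cap $1$ and the price $\lambda_t=2^{\min\{y_t,n\}}$, where $y_t=Y_0+\dots+Y_{t-1}$. Define

$$\phi(y)=2^{\min\{y,n\}}-1+2^{n-1}(y-n)^+.$$

We claim that $\phi(y+r)-\phi(y)\le2^{\min\{y,n\}}r$ for $r\in[0,1]$. For the part of $[y,y+r]$ below $n$, this follows from $2^v-1\le v$ on $[0,1]$. If any part lies above $n$, then $y\ge n-1$, so the slope $2^{n-1}$ there is at most $2^{\min\{y,n\}}$. This proves the claim, and summing over steps gives $S\ge\phi(Y)$.

By (5) and (8), Lemma D.1 therefore applies with $c=1$ and

$$w(y)=2^{\min\{y,n\}}\exp\big(2^{n-1}(y-n)^+\big).$$

Let $\delta=1/w(n+1)=2^{-n}\alpha V/(eB)$. The function $1/w$ is decreasing, and convex on each of $[0,n]$ and $[n,n+1]$. Checking the endpoints, with $2^{-n}\le1/(n+1)$, gives $1/w(y)\le(1-y/b)^++\delta$ for all $y\ge0$. By (2) and $b\le B$,

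$$V_H\ge1-\frac{\mathbb E(1-Z')^+}\alpha\ge\frac Vb-\frac\delta\alpha\ge\frac V{n+1}\Big(1-\frac{2^{-n}}e\Big)\ge\frac V{n+2}.$$

The last step uses $e2^n\ge n+2$. $\square$

*Proof of (b).* For any $c>0$, use the constant cap $c$ and the constant price $1/c$. By (5) and (8), Lemma D.1 applies with $w(y)=e^{y/c}$. Since $\mathbb E(1-Z'/c)^+=\frac1c\int_0^cF_{Z'}(z)\,dz$, Jensen's inequality in (1) gives

$$V_H\ge c\,\bar g\big(\mathbb Ee^{-Z/c}\big).\tag{14}$$

Take $u_j$ from (10) with $\alpha=\alpha_\psi$. Let $\varepsilon=V/(8B)$ and

$$J=\{j:\ V/8<2^j\le B,\ \bar g(u_j)\ge\varepsilon\},\qquad|J|\le1+\log_2(1/\varepsilon).$$

On $[2^j,2^{j+1})$, we have $\bar g(F_Z(z))\le2\bar g(u_j)$, because $\bar g(\alpha)=\frac12$. In (1), the intervals with $2^j\le V/8$ contribute at most $V/4$. Those with $\bar g(u_j)<\varepsilon$ contribute at most $2\varepsilon B=V/4$. Hence

$$V\le4\sum_{j\in J}2^j\,\bar g(u_j).\tag{15}$$

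Let $\sigma_j=\max\{\varepsilon,g'_+(u_j)\}$, where $g'_+$ is the right derivative and $g'_+(1)=0$. This sequence is nonincreasing and at most $1/\alpha$. Setting $d_j=\ln(\sigma_j/\sigma_{j+1})$, we get $\sum_j\bar d_j\le2\ln(1/(\alpha\varepsilon))$.

Fix $j\in J$. For $j'>j$, concavity of $g$ and $\varepsilon\le\bar g(u_j)$ give $(u_{j'}-u_j)\sigma_{j'}\le\bar g(u_j)$. So Lemma A.2 applies with $r=\bar g(u_j)/\sigma_j$ and $c=2^j/(2+\bar d_j)$, and

$$\mathbb Ee^{-Z/c}\le u_j+\frac{\bar g(u_j)}{2\sigma_j}.$$

Since $\bar g(u)\ge\bar g(u_j)-\sigma_j(u-u_j)^+$ on $[0,1]$, (14) yields $2^j\bar g(u_j)\le2(2+\bar d_j)V_H$. Substituting into (15),

$$V\le16\Big(|J|+\ln\frac1{\alpha\varepsilon}\Big)V_H\le A'\log_2\Big(\frac B{\alpha V}\Big)V_H$$

for a universal $A'$, because $B/(\alpha V)\ge2$. $\square$
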